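\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Study on the Strict Feasibility and Dual Attainment of Conic AC Optimal Power Flow in Loaded Radial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives necessary and sufficient conditions for strict feasibility and dual attainment of the second-order cone program (SOCP) relaxation of AC optimal power flow in radial networks with nonzero loads. A closed-form network condition bounds the multipliers uniformly over all feasible load profiles without reverse flow. With reverse flow, optimal multipliers can fail to exist, and nearly optimal ones can be doubly exponential in the number of buses.
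\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} SOCP relaxation of AC optimal power flow (OPF) \cite{jabr,farivar} is often used through its dual, e.g., in pricing, decomposition and robust optimization. Such uses need more than equal primal and dual values. An optimal multiplier has to exist, and a bound on its size is often required. Strict feasibility is the usual way to obtain both.

Cao, Wang and Zeng \cite[Theorem 1]{cao18} proved strict feasibility, and hence strong duality, under any of three closed-form conditions C1--C3. Each of them requires zero injection to be admissible at every node, so a single fixed nonzero load is excluded. They also reported positive duality gaps \cite{cao18,cao22}. Xu \emph{et al.} \cite{xu} attributed those gaps to an incorrect dual and concluded that strong duality holds in general.\footnote{The articles \cite{cao22,xu} are summarized from their abstracts. The labels C1--C3 refer to \cite{cao18}.} Equality of the optimal values does follow from compactness, and we do not claim it as new. However, it implies neither strict feasibility nor dual attainment, and both can fail with ordinary line parameters (Section~\ref{sec:ex}). General conic theory characterizes attainment geometrically \cite{pataki} or restores it with an enlarged dual \cite{hu}, but does not say which networks have it.

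In this letter, we answer that question in terms of network data. We show that every instance below its maximum loading is strictly feasible, which contains C1--C3. We find the exact condition on impedances and rating ratios under which slack in the operating limits implies strict feasibility. Without reverse flow, we characterize both properties completely and bound the multipliers up to and including the maximum loading. Finally, we find the exact worst-case rate at which bounded multipliers close the gap. Theorem~\ref{thm:main} collects these results.

\section{Conic AC Optimal Power Flow Model and Its Dual}
The network is a tree with root $0$ and other nodes $\mathcal N^+=\{1,\dots,n\}$. The parent of $i$ is written $j$, its children are written $k\to i$, and branch $(i,j)$ is indexed by $i$. Let $\Gamma_i$ be the set of branches between $i$ and $0$, and $\mathcal D_i$ the set of strict descendants of $i$. A \emph{feeder} consists of a child of $0$ and its descendants. We write $\ip ab={\rm Re}(\bar ab)$. Vector inequalities, strict or not, hold in every component, and $\|\cdot\|$ is the $1$-norm.

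Branch $i$ has impedance $z_i=r_i+\mathbf ix_i$, squared current $\ell_i$, and power $S_i=P_i+\mathbf iQ_i$ sent from $i$ toward $j$. Node $i$ has injection $s_i=p_i+\mathbf iq_i$ and squared voltage $v_i$, with $v_0$ fixed. The relaxation studied in \cite{cao18} is
\begin{align}
&\textbf{OPF-Cr}:\quad f^*=\min\ f({\rm Re}(s),v,\ell)\notag\\
&s_i=S_i-\textstyle\sum_{k\to i}(S_k-z_k\ell_k),\label{eq:bal}\\
&v_i-v_j=2\ip{z_i}{S_i}-|z_i|^2\ell_i,\label{eq:volt}\\
&0\le\ell_i\le\ol\ell_i,\qquad \ul v_i\le v_i\le\ol v_i,\label{eq:lim}\\
&\ul p_i\le p_i\le\ol p_i,\qquad \ul q_i\le q_i\le\ol q_i,\label{eq:box}\\
&|S_i|^2\le v_i\ell_i,\label{eq:cone}
\end{align}
for all $i\in\mathcal N^+$, with $s_0=-\sum_{k\to0}(S_k-z_k\ell_k)$. Let $\mathcal B$ be the box \eqref{eq:box}, $\Pi$ the polytope \eqref{eq:bal}--\eqref{eq:box}, and $\X$ the feasible set. A point of $\X$ is \emph{strictly feasible} if every inequality \eqref{eq:cone} is strict. It has \emph{headroom} if $\ell<\ol\ell$ and $v>\ul v$.

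Put $F_i=|S_i|^2/v_i$ and $g_i=F_i-\ell_i$. These functions are smooth and convex on $\{v>0\}$, and \eqref{eq:cone} reads $g\le0$. The dual function is
\begin{equation}
\Phi(\lambda)=\min_{\Pi}\,(f+\lambda^\top g),\qquad\lambda\ge0 .
\end{equation}
The dual is \emph{attained} if $\Phi(\lambda)=f^*$ for some $\lambda\ge0$, which is then an \emph{optimal multiplier}.

\begin{remark}
The usual conic dual is attained in the same cases. It uses the terms $2\ip{\gamma_i}{S_i}-\beta_iv_i-\lambda_i\ell_i$ with $\lambda_i,\beta_i\ge0$ and $\lambda_i\beta_i\ge|\gamma_i|^2$, and each is at most $\lambda_ig_i$ on $\Pi$. Conversely, evaluate $u_i=S_i/v_i$ at a minimizer defining $\Phi(\lambda)$. The choice $\gamma_i=\lambda_iu_i$, $\beta_i=\lambda_i|u_i|^2$ replaces $g_i$ by its linearization there, which leaves the minimum unchanged. The affine constraints can then be dualized without loss by fact F1 below.
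\end{remark}

\section{Necessary and Sufficient Conditions for Strict Feasibility and Dual Attainment}
We work in the setting of \cite{cao18}, with the following assumptions.
\begin{description}
\item[A1.] $f$ is a real-valued convex function. It is then bounded on $\Pi$.
\item[A2.] All bounds are finite, $\ol\ell_i>0$, and $\ol v_i>v_0>\ul v_i>0$.
\item[A3.] $r_i>0$ and $x_i>0$ on every branch.
\end{description}
Four standard facts are used.
\begin{description}
\item[F1.] A convex program with finite value, posed on an open convex domain, has Lagrange multipliers if some feasible point satisfies its non-affine inequalities strictly \cite[Theorem 28.2]{rock}.
\item[F2.] A continuous convex--concave function on a product of nonempty compact convex sets has a saddle point \cite[Sec.~37]{rock}.
\item[F3.] The distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints \cite{hoffman}.
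\item[F4.] The spectral radius of a nonnegative matrix is an eigenvalue with a nonnegative eigenvector. A positive matrix with a positive right eigenvector has a positive left eigenvector for the same eigenvalue \cite[Ch.~8]{horn}.
\end{description}

\subsection{Reformulation in Injections and Currents}
Equations \eqref{eq:bal}--\eqref{eq:volt} make $S$ and $v$ affine functions of $w=(s,\ell)\in\mathbb R^{3n}$:
\begin{align}
S_i&=s_i+\textstyle\sum_{m\in\mathcal D_i}(s_m-z_m\ell_m),\label{eq:S}\\
v_i&=v_0+\textstyle\sum_{m\in\Gamma_i}\big(2\ip{z_m}{S_m}-|z_m|^2\ell_m\big).\label{eq:v}
\end{align}
We regard $\Pi$ and $\X$ as sets of points $w$. Both are products over the feeders. Since $x_i>0$, equations \eqref{eq:bal}--\eqref{eq:volt} also determine $q$ affinely from $(p,v,\ell)$. Hence every real-valued convex function of $w$ is an admissible objective.

Adding $d$ to $\ell$ changes $S$ by $-A(d)$ and $v$ by $-Kd$, where
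\begin{align*}
A_i(d)&=\textstyle\sum_{m\in\mathcal D_i}z_md_m,\\
(Kd)_i&=\textstyle\sum_{m\in\Gamma_i}\big(2\ip{z_m}{A_m(d)}+|z_m|^2d_m\big).
\end{align*}
By A3, $K_{im}>0$ if $i$ and $m$ share a feeder, and $K_{im}=0$ otherwise. With $u_i=S_i/v_i$, the Jacobian $J(u)=\partial F/\partial\ell$ is given by
\begin{equation}
(J(u)d)_i=|u_i|^2(Kd)_i-2\ip{u_i}{A_i(d)}.\label{eq:J}
\end{equation}
The linearization of $g_i$ at a point $w^\circ$ with ratios $u^\circ$ is $h_i=2\ip{u_i^\circ}{S_i}-|u_i^\circ|^2v_i-\ell_i$, and
\begin{equation}
g_i=h_i+|S_i-u_i^\circ v_i|^2/v_i.\label{eq:lin}
\end{equation}

Let $\eps(w)=\max\{0,g_1(w),\dots,g_n(w)\}$. For a feasible instance, F2 expresses the gap left by multipliers of norm at most $R$ as
\begin{equation}
G(R):=f^*-\max_{\substack{\lambda\ge0\\ \|\lambda\|\le R}}\Phi(\lambda)=\max_\Pi\,(f^*-f-R\eps).\label{eq:G}
\end{equation}

\begin{remark}\label{rmk:G}
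Identity \eqref{eq:G} has two consequences.
(a) If points $w_t\in\Pi$ satisfy $\eps(w_t)=O(t^2)$ and $f(w_t)\le f^*-ct$ as $t\downarrow0$, with $c>0$, then $G(R)>0$ for all $R$. So the dual is not attained.
(b) If $f$ is $L$-Lipschitz on $\Pi$ and $\dist(w,\X)\le H\eps(w)^\gamma$ on $\Pi$, then $G(R)\le\sup_{t\ge0}(LHt^\gamma-Rt)$.
\end{remark}

\subsection{Strict Feasibility Below the Maximum Loading}
Define the \emph{maximum loading}
\[
\tau^*=\sup\{\tau\ge0:\ \textbf{OPF-Cr}\text{ with box }\tau\mathcal B\text{ is feasible}\}.
\]
Every feasible instance has $\tau^*\ge1$, and $0\in\mathcal B$ gives $\tau^*=\infty$. As in \cite{cao18}, we start near the zero flow, but we do not require $S_i$ to be parallel to $z_i$.

\begin{lem}\label{lem:load}
If $\tau^*>1$, then \textbf{OPF-Cr} is strictly feasible, and every optimal multiplier satisfies
\begin{equation}
\|\lambda\|\le\frac{\max_{\X}f-f^*}{\sigma\,(1-1/\tau^*)},\label{eq:bound}
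\end{equation}
where $\sigma>0$ does not depend on $\mathcal B$ or $f$. Conversely, if \textbf{OPF-Cr} is strictly feasible and some point of $\Pi$ has $v<\ol v$, then $\tau^*>1$.
\end{lem}
\begin{proof}
At $w^0=(0,t\one)$ we have $S=-tA(\one)$ and $v=v_0\one-tK\one$, so $g_i=-t+O(t^2)$. Fix $t>0$ so small that \eqref{eq:lim} holds and $g(w^0)\le-\sigma\one$ with $\sigma=t/2$.

Let $w^\tau$ be feasible for $\tau\mathcal B$ with $\tau>1$, and set $w=\tau^{-1}w^\tau+(1-\tau^{-1})w^0$. Its injection lies in $\mathcal B$. By convexity, it satisfies \eqref{eq:lim} and $g(w)\le-(1-\tau^{-1})\sigma\one$. An optimal multiplier satisfies $f^*\le f(w)+\lambda^\top g(w)$, and letting $\tau\to\tau^*$ gives \eqref{eq:bound}.

For the converse, move a strictly feasible point slightly toward the given point of $\Pi$. This gives a point of $\Pi$ with $g<0$ and $v<\ol v$, and hence $\ell>0$. Multiplying $\ell$ by a factor slightly below $1$ raises every voltage and makes all of \eqref{eq:lim} and \eqref{eq:cone} strict. If $w$ is the resulting point, then $\tau w$ is feasible for $\tau\mathcal B$ when $\tau>1$ is close to $1$.
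\end{proof}

\subsection{An Exact Condition on the Network Parameters}
Let $y_i=(\ol\ell_i/\ul v_i)^{1/2}$, so that $|u_i|\le y_i$ on $\X$. For $d\ge0$, maximizing \eqref{eq:J} over $|u_i|\le y_i$ gives
\begin{equation}
T_y(d)_i=y_i^2(Kd)_i+2y_i|A_i(d)|.
\end{equation}
Define the \emph{network index}
\begin{equation}
\rho(y)=\inf_{d>0}\ \max_i\ T_y(d)_i/d_i .
\end{equation}
It does not involve the injection bounds. Row-wise maximization is a known device for families of nonnegative matrices \cite{blondel}. Current-based tests for a nonsingular power flow Jacobian at a given operating point appear in \cite{wang,dai}.

\begin{lem}\label{lem:rho}
There are $d>0$ with $T_y(d)\le\rho(y)d$, and a vector $e$, positive on one feeder and zero elsewhere, with $T_y(e)=\rho(y)e$. Moreover, $\rho(y)<1$ under the following closed-form condition.
\begin{description}
\item[N1.] $|z_i|c_i<1$ for all $i\in\mathcal N^+$, where, starting from the leaves,
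\end{description}
\begin{equation}
c_i=y_i+\sum_{k\to i}\Big(\frac{c_k}{1-|z_k|c_k}-\frac{y_k}{1+|z_k|y_k}\Big).\label{eq:c}
\end{equation}
If all ratios $r_i/x_i$ are equal, N1 is equivalent to $\rho(y)<1$.
\end{lem}
\begin{proof}
On $\mathbb R^n_+$, the map $T_y$ is continuous, positively homogeneous and, by A3, order preserving. It acts on each feeder $\phi$ separately, sending nonzero vectors to positive ones. Brouwer's theorem, applied to $d\mapsto T_y(d)/\|T_y(d)\|$ on the simplex of $\phi$, gives a positive eigenvector $e^\phi$ with eigenvalue $\rho_\phi$. The sum $d$ of these vectors satisfies $T_y(d)\le(\max_\phi\rho_\phi)d$. Given any $d'>0$, scale $e^\phi$ so that $e^\phi\le d'$ with equality at some $i$. Then $\rho_\phi d'_i\le T_y(d')_i$. Hence $\rho(y)=\max_\phi\rho_\phi$, which proves the first claim.

Now replace every $z_i$ by $\zeta_i=|z_i|$. Then $T_y$ becomes a nonnegative matrix $M$, with $T_y(d)\le Md$ for $d\ge0$. Equality holds if all $z_i$ have the same argument. Let $a_i$ and $W_i$ denote $A_i(d)$ and $(Kd)_i$ after the replacement, and put $W_0=0$. The equation $d=Md+b$, with $b>0$, reads
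\begin{gather*}
d_i=y_i^2W_i+2y_ia_i+b_i,\quad W_i=W_j+2\zeta_ia_i+\zeta_i^2d_i,\\
a_i=\textstyle\sum_{k\to i}(a_k+\zeta_kd_k).
\end{gather*}
We eliminate from the leaves. Suppose $2a_i=(c_i-y_i)W_i+o_i$ with constants $c_i\ge y_i$ and $o_i\ge0$, as is true at a leaf. Then
\begin{align}
d_i&=y_ic_iW_i+y_io_i+b_i,\notag\\
\Delta_iW_i&=W_j+\zeta_io_i+\zeta_i^2(y_io_i+b_i),\label{eq:pivot}
\end{align}
where $\Delta_i=(1+\zeta_iy_i)(1-\zeta_ic_i)$. If $\Delta_i>0$, branch $i$ contributes to $2a_j$ a nonnegative constant plus $W_j(c_i-y_i+2\zeta_iy_ic_i)/\Delta_i$. This coefficient is positive and equals the corresponding summand in \eqref{eq:c}, so the elimination continues.

Under N1, back substitution with $b=\one$ gives $d>0$ with $T_y(d)\le Md<d$. Conversely, suppose $d>0$ and $b=d-Md>0$. Then $W_i$ and the right side of \eqref{eq:pivot} are positive, so $\Delta_i>0$ at every step.
\end{proof}

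\begin{remark}\label{rmk:path}
On a path with all $y_i=y$, N1 holds whenever $y\sum_i|z_i|\le\pi/4$. That is, the total impedance drop at rated current may reach $78\%$ of the minimum voltage. Indeed, \eqref{eq:c} gives $c_i\le(c_k+\zeta_ky^2)/(1-\zeta_kc_k)$. So $\arctan(c_i/y)$ starts at $\pi/4$ and gains at most $\arctan(\zeta_ky)<\zeta_ky$ per branch, while N1 asks for $\arctan(c_i/y)+\arctan(\zeta_iy)<\pi/2$.
\end{remark}

\begin{lem}\label{lem:sharp}
Fix the tree, $z$ and $y>0$. Consider all instances with these data that have a feasible point with headroom. The following are equivalent:
(a) $\rho(y)\le1$;
(b) all of them are strictly feasible;
(c) in all of them the dual is attained for every $f$.
\end{lem}
\begin{proof}
Assume (a), and take $d$ from Lemma~\ref{lem:rho}. At a feasible point with headroom, $|u_i|^2\le\ell_i/v_i<y_i^2$. Since $Kd>0$, we get $J(u)d<T_y(d)\le d$. Adding a small positive multiple of $d$ to $\ell$ therefore decreases every $g_i$ strictly. It keeps $s$, lowers $v$ and preserves headroom. This proves (b), and (b) implies (c) by F1.

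Now suppose $\rho(y)>1$. For $0<t\le1$ and every $y$, we have $t^2T_y\le T_{ty}\le tT_y$. Hence $\rho(ty)$ is continuous in $t$ and tends to $0$ with $t$. Choose $t\in(0,1)$ with $\rho(ty)=1$, and $e$ with $T_{ty}(e)=e$ supported on a feeder $\phi$. Let $\omega_i=A_i(e)/|A_i(e)|$, or $\omega_i=1$ if $A_i(e)=0$. Put $u_i=-ty_i\omega_i$. Then $J(u)e=e$. Each $\omega_i$ lies in the closed first quadrant, so the block of $J(u)$ on $\phi$ is positive. By F4, it has a left eigenvector $\mu>0$ with eigenvalue $1$.

Starting from the root, define
\[
v_i=v_j/|1-\bar z_iu_i|^2,\quad S_i=u_iv_i,\quad\ell_i=|u_i|^2v_i .
\]
Then \eqref{eq:volt} holds and $g=0$. Also $0<v_i<v_0$, because $\ip{z_i}{u_i}<0$. Define $s$ by \eqref{eq:bal}, and set $\mathcal B=\{s\}$, $\ul v_i=tv_i$, $\ol\ell_i=y_i^2\ul v_i$ and $\ol v_i=2v_0$. This instance has the prescribed $y$, and $(s,\ell)$ has headroom since $\ell_i=t\ol\ell_i$.

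Let $(s,\ell')$ be any feasible point. The linearization at $(s,\ell)$ is $h=(J(u)-\Id)(\ell'-\ell)$, so $\sum_{i\in\phi}\mu_ih_i=0$. By \eqref{eq:lin} and $g\le0$, we obtain $S_i'=u_iv_i'$ on $\phi$. At a leaf $m$ of $\phi$, $S'_m=s_m=S_m$ and $u_m\ne0$, so $v'_m=v_m$. Thus $f=-v_m$ is constant on $\X$. For small $\eta>0$, the point $(s,\ell-\eta e)$ lies in $\Pi$, has $\eps=O(\eta^2)$, and lowers $f$ by $\eta(Ke)_m$. By Remark~\ref{rmk:G}(a), (c) fails.
\end{proof}

\subsection{Dual Attainment up to the Maximum Loading}
The bound \eqref{eq:bound} gives nothing at $\tau^*=1$. We first record a criterion that covers this case. It is a form, for our model, of Pataki's characterization of well-behaved conic systems \cite{pataki}, and we include a direct proof.

\begin{lem}\label{lem:crit}
Let $w^\circ$ be in the relative interior of $\X$. Put $\mathcal I=\{i:g_i(w^\circ)=0\}$ and $\Pi^\circ=\{w\in\Pi:h_i(w)\le0,\ i\in\mathcal I\}$. The dual is attained for every $f$ if and only if $S_i=u_i^\circ v_i$ on $\Pi^\circ$ for all $i\in\mathcal I$.
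\end{lem}
\begin{proof}
For $i\in\mathcal I$, the convex functions $h_i\le g_i$ are nonpositive on $\X$ and vanish at $w^\circ$. Hence both vanish on $\X$, and $S_i=u_i^\circ v_i$ on $\X$ by \eqref{eq:lin}.

If these equalities hold on $\Pi^\circ$, then $\X=\{w\in\Pi^\circ:g_i\le0,\ i\notin\mathcal I\}$. Fact F1 applies to this description at $w^\circ$. Since $h_i\le g_i$, its multipliers satisfy $\Phi(\lambda)\ge f^*$.

Otherwise, $\xi=S_i(w')-u_i^\circ v_i(w')\ne0$ for some $w'\in\Pi^\circ$ and $i\in\mathcal I$. The objective $f=-\ip{\xi}{S_i-u_i^\circ v_i}$ vanishes on $\X$. Along $w^\circ+t(w'-w^\circ)$ we have $f=-t|\xi|^2$ and $\eps=O(t^2)$, so Remark~\ref{rmk:G}(a) applies.
\end{proof}

The next condition excludes reverse flow. It allows fixed loads, flexible loads, and generation that is absorbed within its own subtree.
\begin{description}
\item[N2.] For every $i\in\mathcal N^+$, $\ol p_i+\sum_{m\in\mathcal D_i}\ol p_m\le0$ and $\ol q_i+\sum_{m\in\mathcal D_i}\ol q_m\le0$.
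\end{description}
Write $w\succeq w'$ if $p\le p'$, $q\le q'$ and $\ell\ge\ell'$. Put $s^+=\ol p+\mathbf i\ol q$ and $w^+=(s^+,0)$, so that $w\succeq w^+$ on $\Pi$. Under N2, \eqref{eq:S}--\eqref{eq:v} give $P,Q\le0$ and $v\le v_0\one$ whenever $w\succeq w^+$. If $w\succeq w'\succeq w^+$, then $|S_i(w)|\ge|S_i(w')|$ and $v(w)\le v(w')$. Consequently $F(w)\ge F(w')$ when $v(w)>0$. Within a feeder, each voltage depends strictly on every coordinate of $w$. So there is $\kappa>0$, depending only on the tree and $z$, such that on each feeder
\begin{equation}
v_m(w')-v_m(w)\ge\kappa\|w-w'\|\quad\text{for all }m,\ w\succeq w'.\label{eq:kappa}
\end{equation}

Suppose $\X\neq\emptyset$, and iterate $\ell\leftarrow F(s^+,\ell)$ from $\ell=0$. By induction, the iterates are nondecreasing, and $(s^+,\ell)\preceq w$ for every $w\succeq w^+$ with $v(w)>0$ and $g(w)\le0$. They converge to the high-voltage power flow solution $w^*=(s^+,\ell^*)$, which satisfies $g(w^*)=0$ and
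\begin{equation}
w\succeq w^+,\ v(w)>0,\ g(w)\le0\ \Longrightarrow\ w\succeq w^*.\label{eq:least}
\end{equation}
In particular, $w^*\in\X$. The matrix $J^*=J(u^*)$ is nonnegative, and $\Id-J^*$ is the reduced power flow Jacobian at $w^*$. Its singularity marks voltage collapse. Monotone constructions of this solution and the sign structure of its Jacobian are known \cite{dvij,aolaritei,dai}. We use them to decide dual attainment.

\begin{lem}\label{lem:nrf}
Let N2 hold and $\X\ne\emptyset$. The dual is attained for every $f$ if and only if $\Id-J^*$ is nonsingular. In the singular case, attainment fails for the loss $\sum_ir_i\ell_i$. Strict feasibility holds if and only if $\Id-J^*$ is nonsingular and $w^*$ has headroom.
\end{lem}
\begin{proof}
Let $\theta$ be the spectral radius of $J^*$, with eigenvector $e\ge0$. Suppose $\theta\ge1$, and put $w_t=(s^+,\ell^*-te)$. If $e_i>0$, row $i$ of $J^*$ is nonzero, so $u_i^*\ne0$ and $\ell_i^*>0$. Hence $w^+\preceq w_t\preceq w^*$ and $w_t\in\Pi$ for small $t>0$. We have
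\[
g(w_t)=-t(\theta-1)e+O(t^2),
\]
and monotonicity gives $g_i(w_t)\le0$ whenever $e_i=0$. If $\theta>1$, then $g(w_t)\le0$ for small $t$, contradicting \eqref{eq:least}. Thus $\theta\le1$, and $\Id-J^*$ is singular exactly when $\theta=1$. In that case Remark~\ref{rmk:G}(a) applies to the loss, which $w^*$ minimizes over $\X$. Strict feasibility then fails too, by F1.

Let $\theta<1$, so that $(\Id-J^*)^{-1}=\sum_{\nu\ge0}(J^*)^\nu\ge\Id$. On a feeder where $w^*$ has headroom, adding a small positive multiple of $(\Id-J^*)^{-1}\one$ to $\ell^*$ gives a strictly feasible point.

Now restrict to a feeder without headroom. The linearization at $w^*$ is
\[
h_i=2\ip{u_i^*}{S_i-S_i^*}+|u_i^*|^2(v_i^*-v_i)-(\ell_i-\ell_i^*).
\]
Let $w\in\Pi$ satisfy $h(w)\le0$. Lowering $p$ or $q$ cannot decrease $h$, so $(J^*-\Id)(\ell-\ell^*)\le h(w)\le0$. Hence $\ell\ge\ell^*$ and $w\succeq w^*$. If $v_m^*=\ul v_m$ for some $m$, then \eqref{eq:kappa} gives $w=w^*$. If $\ell_m^*=\ol\ell_m$, then $\ell_m=\ell_m^*$ and $u_m^*\ne0$. In this case $0\ge h_m(w)\ge|u_m^*|^2\kappa\|w-w^*\|$, so again $w=w^*$.

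On such a feeder, both $\X$ and its linearization are therefore the single point $w^*$, and strict feasibility fails. The set $\mathcal I$ of Lemma~\ref{lem:crit} is the union of these feeders, so that lemma gives attainment.
\end{proof}

\begin{lem}\label{lem:unif}
Let $\rho(y)<1$. There is a constant $H$, depending only on the tree, $z$, $v_0$, $\ul v$ and $\ol\ell$, with the following property. For every box satisfying N2 with $\X\ne\emptyset$, and every $f$ that is $L$-Lipschitz on $\Pi$, some optimal multiplier has $\|\lambda\|\le LH$.
\end{lem}
\begin{proof}
By Remark~\ref{rmk:G}(b), it suffices to prove $\dist(w,\X)\le H\eps(w)$ on $\Pi$. We may treat one feeder at a time. By continuity and scaling, there are $y'>y$ and $d>0$ with $T_{y'}(d)\le d-\one$. Fix $w\in\Pi$ and write $\eps=\eps(w)$.

We first restore the conic constraints. On the segment from $w$ to $w^a=w+\eps(0,d)$,
\[
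|u_i|\le\frac{\sqrt{v_i(w)(\ol\ell_i+\eps)}+\eps|A_i(d)|}{v_i(w)-\eps(Kd)_i}
\]
provided the denominator is positive. Since $v_i(w)\in[\ul v_i,v_0]$, there is $\eps_0>0$, independent of $w$ and $\mathcal B$, such that $\eps\le\eps_0$ makes the denominator positive and the fraction at most $y_i'$. Assume $\eps\le\eps_0$. Then $(J(u)-\Id)d\le-\one$ on the segment, so $g(w^a)\le0$. By \eqref{eq:least}, $w^a\succeq w^*$.

Next we restore the voltage limits. Put
\[
C=\kappa^{-1}\max_i\max\{(Kd)_i,\ v_0d_i/\ol\ell_i\}.
\]
If $\|w^a-w^*\|\le C\eps$, then $\dist(w,\X)\le(\|d\|+C)\eps$. Otherwise, let $w^b$ be the point at distance $C\eps$ from $w^a$ on the segment to $w^*$. Convexity gives $g(w^b)\le0$, and \eqref{eq:kappa} gives $v_i(w^b)\ge v_i(w^a)+\kappa C\eps\ge\ul v_i$. Since $|S_i(w^b)|\le|S_i(w^a)|$ and $v_i(w^a)\le v_0$,
\[
F_i(w^b)\le F_i(w^a)\frac{v_i(w^a)}{v_i(w^b)}\le\frac{\ol\ell_i+\eps d_i}{1+\kappa C\eps/v_0}\le\ol\ell_i .
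\]

Finally, let $w^c=(s^b,\ell^c)$ with $\ell^c=\min\{\ell^b,\ol\ell\}$. Then $w^b\succeq w^c\succeq w^*$, so $F(w^c)\le F(w^b)\le\ell^c$ and $\ul v\le v(w^c)\le v_0\one$. Also $s^b\in\mathcal B$, so $w^c\in\X$. As $\ell^b\le\ell^a\le\ol\ell+\eps d$, we conclude that $\|w-w^c\|\le(2\|d\|+C)\eps$.

If $\eps>\eps_0$, apply \eqref{eq:kappa} with $w'=w^+$. It shows that $\Pi$ has diameter at most $2v_0/\kappa$, so $\dist(w,\X)\le2v_0\eps/(\kappa\eps_0)$.
\end{proof}

\subsection{Worst-Case Rate and Main Result}
For the remaining instances, we bound the gap left by bounded multipliers. The upper bound below is an instance of the facial reduction error bounds of Sturm \cite{sturm} and Louren\c{c}o \cite{lourenco}, and we include a short proof. What is new is that radial networks attain it.

\begin{lem}\label{lem:rate}
Every feasible instance has $G(R)=O(R^{-1/(2^n-1)})$ as $R\to\infty$.
\end{lem}
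\begin{proof}
Here $C$ denotes constants that depend on the instance. We construct polytopes $\X\subseteq\Pi_\nu\subseteq\Pi$ and sets $\mathcal I_\nu$ of at least $\nu$ branches, such that $g_i=0$ on $\Pi_\nu$ for $i\in\mathcal I_\nu$ and $\dist(w,\Pi_\nu)\le C\eps(w)^{2^{-\nu}}$ on $\Pi$. Start with $\Pi_0=\Pi$ and $\mathcal I_0=\emptyset$. Let $w'$ be a point of $\Pi_\nu$ nearest to $w$. Since $\eps$ is bounded and Lipschitz on $\Pi$, $\eps(w')\le C\eps(w)^{2^{-\nu}}$.

Suppose some $\hat w\in\Pi_\nu$ has $g_i(\hat w)\le-\delta<0$ for all $i\notin\mathcal I_\nu$. Moving $w'$ a fraction $\eps(w')/(\eps(w')+\delta)$ of the way to $\hat w$ gives a point of $\X$. Hence $\dist(w,\X)\le C\eps(w)^{2^{-\nu}}$, and we stop.

Otherwise, F2 gives a probability vector $\mu$, supported outside $\mathcal I_\nu$, with $\mu^\top g\ge0$ on $\Pi_\nu$. Any $w^\circ\in\X$ minimizes $\mu^\top g$ on $\Pi_\nu$ with value $0$. Linearizing there gives $\mu^\top h\ge0$ on $\Pi_\nu$. Together with \eqref{eq:lin} and $h_i\le g_i\le\eps$, this yields
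\[
|S_i-u_i^\circ v_i|^2+|h_i|\le C\eps\quad\text{on }\Pi_\nu,\text{ whenever }\mu_i>0 .
\]
Add these branches to $\mathcal I_\nu$, and impose $S_i=u_i^\circ v_i$ and $h_i=0$ for them to obtain $\Pi_{\nu+1}\supseteq\X$. By F3, $\dist(w',\Pi_{\nu+1})\le C\eps(w')^{1/2}$, which completes the step.

The construction stops with $\nu\le n$. Remark~\ref{rmk:G}(b) with $\gamma=2^{-n}$ finishes the proof.
\end{proof}

Lemmas \ref{lem:load}--\ref{lem:rate}, together with Example 2 below for the last assertion, give our main result.

\begin{thm}\label{thm:main}
Let \textbf{OPF-Cr} be feasible and satisfy A1--A3.
\begin{enumerate}
\item If $\tau^*>1$, it is strictly feasible and its dual is attained. This holds whenever $0\in\mathcal B$, and so under each of C1--C3 of \cite{cao18}. If some point of $\Pi$ has $v<\ol v$, strict feasibility is equivalent to $\tau^*>1$.
\item If $\rho(y)\le1$, in particular under N1, one feasible point with headroom implies strict feasibility, whatever the injection bounds. For every tree, $z$ and $y$ with $\rho(y)>1$, some instance with headroom has no optimal multiplier.
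\item Under N2, the dual is attained for every $f$ if and only if $\Id-J^*$ is nonsingular. Strict feasibility holds if and only if, in addition, $w^*$ has headroom.
\item Under N2 and $\rho(y)<1$, in particular under the closed-form conditions N1 and N2, every $L$-Lipschitz objective has an optimal multiplier with $\|\lambda\|\le LH$. The constant $H$ is independent of the injection bounds.
\item In all cases, $G(R)=O(R^{-1/(2^n-1)})$. For every $n$, this exponent is best possible, even on paths satisfying N1.
\end{enumerate}
\end{thm}

\section{Verification on Explicit Networks}\label{sec:ex}
Both examples are solved analytically. They use the path $0,1,\dots,n$ with $z_i=r(1+\mathbf i)$, $0<r\le0.03/n$, $v_0=\ol\ell_i=1$, $\ul v_i=0.95^2$ and $\ol v_i=1.05^2$. Condition N1 holds by Remark~\ref{rmk:path}. Write $E_i+\mathbf iU_i=S_i-z_i\ell_i=\sum_{m\ge i}(s_m-z_m\ell_m)$. Then \eqref{eq:volt} gives
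\begin{align}
v_i&=v_{i-1}+2r(E_i+U_i)+2r^2\ell_i,\notag\\
v_ig_i&=E_i^2+U_i^2-v_{i-1}\ell_i.\label{eq:ex}
\end{align}

\emph{Example 1 (a small violation of N2).} Let $n=1$, $p_1=r-1$, $0\le q_1\le r$ and $f=v_1$. By \eqref{eq:ex}, $v_1g_1\ge(1-2r)(1-\ell_1)+U_1^2$. Hence the only feasible point has $\ell_1=1$ and $q_1=r$. Setting $q_1=r-t$ stays in $\Pi$ for small $t>0$, lowers $f$ by $2rt$, and gives $v_1g_1=t^2$. So the dual is not attained, although N2 is violated only by the arbitrarily small amount $r$.

\emph{Example 2 (the worst-case rate).} Let $b_0=1$ and $b_i=b_{i-1}+2r\sqrt{b_{i-1}}+2r^2$. Fix the active injections by $\sum_{m\ge i}(p_m-r)=\sqrt{b_{i-1}}$ for all $i$. Let $-1\le q_i\le1$ and $f=-v_n$. Then
\[
E_i=\sqrt{b_{i-1}}+r\textstyle\sum_{m\ge i}(1-\ell_m).
\]
By \eqref{eq:ex}, $g_1\le0$ forces $\ell=\one$ and $U_1=0$, so $v_1=b_1$. Then $g_2\le0$ forces $U_2=0$, and so on. The only feasible point has $U=0$, and $f^*=-b_n$. All its cones are tight, so the relaxation is exact.

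For $0\le t\le1$, take $\ell=\one$ and $U_i=2r\,t^{2^{n-i}}$. This corresponds to $q_i=r+U_i-U_{i+1}$, with $U_{n+1}=0$, and gives $v_i=b_i+2r\sum_{m\le i}U_m$. The point lies in $\Pi$, because $|q_i|\le3r$ and
\[
1\le v_i\le(1+\sqrt2\,nr)^2+4nr^2<1.05^2 .
\]
For $i\ge2$, \eqref{eq:ex} gives $v_ig_i\le U_i^2-2rU_{i-1}=0$. Also $g_1\le U_1^2=4r^2t^{2^n}$ and $f^*-f\ge2rU_n=4r^2t$. By \eqref{eq:G}, $G(R)\ge4r^2(t-Rt^{2^n})$. For $R\ge1/2$, the choice $t=(2R)^{-1/(2^n-1)}$ yields
\begin{equation}
G(R)\ge2r^2(2R)^{-1/(2^n-1)},
\end{equation}
which matches Lemma~\ref{lem:rate}. In particular, a dual solution within $r^2$ of the optimum must have $\|\lambda\|\ge2^{2^n-2}$. Table~\ref{tab} evaluates this bound.

\begin{table}[!h]
\centering
\caption{Lower Bound on $\|\lambda\|$ for a Gap of at Most $r^2$}\label{tab}
\begin{tabular}{cccccc}
\toprule
$n$&2&4&6&8&10\\
\midrule
Bound&$4$&$16384$&$4.6\cdot10^{18}$&$2.8\cdot10^{76}$&$4.4\cdot10^{307}$\\
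\bottomrule
\end{tabular}
\end{table}

Two limitations should be noted. The necessity in part 2 of Theorem~\ref{thm:main} concerns conditions on the tree, $z$ and $y$, since the counterexample chooses its own voltage limits. Also, at $\tau^*=1$ with reverse flow, our only exact test is Lemma~\ref{lem:crit}, which is not in closed form.

In summary, optimal multipliers can fail to exist only at the maximum loading. Under N1 and N2 they exist there as well, with a bound that does not depend on the load.

\end{document}
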